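# A short proof of the Riemann-derivative optimality conditions in $C^{1,1}$ vector optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the second-order necessary and sufficient conditions of Ginchev, Guerraggio and Rocca (2004) for weakly efficient, efficient and ideal solutions. The problems are unconstrained and finite-dimensional, with a $C^{1,1}$ objective and a closed convex pointed ordering cone having nonempty interior. All four theorems follow from one lemma, in which an inequality of the form $\ell\le \ell/2$ replaces the series expansion of the original proof.

**Keywords:** vector optimization, Riemann derivative, Peano quotient, second-order optimality conditions.

## 1. Introduction

Second-order conditions for $C^{1,1}$ functions, that is, functions with a locally Lipschitz derivative, go back to Hiriart-Urruty, Strodiot and Hien Nguyen (1984), who worked with a generalized Hessian. Guerraggio and Luc (2001) carried that approach over to vector problems. Ginchev, Guerraggio and Rocca (2004) then sharpened the vector conditions by using a smaller set, the upper Riemann derivative, and so extended the scalar results of Ginchev and Guerraggio (1998).

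Their proof has three ingredients. Second differences are bounded through a characterization of $C^{1,1}$ functions due to La Torre and Rocca (2001/02). The Taylor remainder is expanded in an infinite series of second differences, whose sum is located by an auxiliary sequence of convex combinations. A separate lemma deals with varying directions.

Another line of work takes the second-order derivative to be the set of cluster points of the normalized Taylor remainder, or Peano quotient. See Liu, Neittaanmäki and Křížek (2000), Ginchev, Guerraggio and Rocca (2006), and La Torre (2003), who also considers derivatives of Riemann type. To use such results for the Riemann derivative, one still has to compare the two quotients.

In this paper we make that comparison in a few lines and deduce Theorems 3.3, 3.4, 4.1 and 4.2 of Ginchev, Guerraggio and Rocca (2004) in full. The observation is that the Peano quotient at step $2t$ is the midpoint of the Peano and Riemann quotients at step $t$. No result from the papers above is assumed. Remark 2.1 records where the individual ideas come from.

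## 2. Preliminary concepts

Throughout, $f:\mathbf R^m\to\mathbf R^n$ is of class $C^{1,1}$ at $x^0$. We use only that $f$ is differentiable near $x^0$ and that, for some $L,\rho>0$,

$$\|f'(x^0+h)-f'(x^0)\|\le L\|h\|\qquad\text{for }\|h\|<\rho. \tag{1}$$

The unit sphere of $\mathbf R^m$ is denoted by $S^1$.

The cone $C\subset\mathbf R^n$ is closed, convex and pointed, with nonempty interior. Thus $\operatorname{int}C$ is convex, is invariant under multiplication by positive numbers, and satisfies $C+\operatorname{int}C\subseteq\operatorname{int}C$. The point $x^0$ is called

- a *local weakly efficient solution* if $f(x)-f(x^0)\notin-\operatorname{int}C$ for all $x$ near $x^0$;
- a *local efficient solution* if $f(x)-f(x^0)\notin-C\setminus\{0\}$ for all $x$ near $x^0$;
- a *local ideal solution* if $f(x)-f(x^0)\in C$ for all $x$ near $x^0$.

**Definition 2.1** For $t>0$ and $u\in\mathbf R^m$, the *Riemann quotient* is

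$$\Delta(t,u)=\frac{f(x^0+2tu)-2f(x^0+tu)+f(x^0)}{t^2},$$

and the *Peano quotient* $P(t,u)$ is determined by

$$f(x^0+tu)-f(x^0)=t f'(x^0)u+\frac{t^2}{2}P(t,u). \tag{2}$$

The *second upper Riemann derivative* $f''_R(x^0,u)$ is the set of cluster points of $\Delta(t,u)$ as $t\to0^+$.

Substituting (2), at steps $2t$ and $t$, in the formula for $\Delta$ gives $\Delta(t,u)=2P(2t,u)-P(t,u)$, that is,

$$P(2t,u)=\tfrac12P(t,u)+\tfrac12\Delta(t,u). \tag{3}$$

**Lemma 2.1** *Let $u\in\mathbf R^m$, and let $G\subseteq\mathbf R^n$ be an open set containing $\operatorname{conv}f''_R(x^0,u)$. Then $P(t,v)\in G$ whenever $t>0$ is sufficiently small and $v$ is sufficiently close to $u$.*

*Proof.* By (1), the map $h\mapsto f(x^0+h)-f'(x^0)h$ has a derivative of norm at most $L\|h\|$. The mean value inequality on the segment $[tu,tv]$ therefore gives

$$\|P(t,v)-P(t,u)\|\le 2L\max\{\|u\|,\|v\|\}\,\|v-u\|, \tag{4}$$

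provided $t\max\{\|u\|,\|v\|\}<\rho$. Since $P(t,0)=0$, taking $v=0$ shows that $P(t,u)$ is bounded as $t\to0^+$. By (3), so is $\Delta(t,u)$. Hence $f''_R(x^0,u)$ is nonempty and compact, and so is its convex hull $K$.

Let $d(y)$ be the distance from $y$ to $K$. Then $d(\Delta(t,u))\to0$ as $t\to0^+$, because $\Delta(t,u)$ is bounded and all its cluster points lie in $K$. As $d$ is convex, (3) yields

$$d(P(2t,u))\le\tfrac12\,d(P(t,u))+\tfrac12\,d(\Delta(t,u)).$$

The finite number $\ell=\limsup_{t\to0^+}d(P(t,u))$ thus satisfies $0\le\ell\le\ell/2$, so $\ell=0$.

By (4), it follows that $d(P(t,v))\to0$ as $t\to0^+$ and $v\to u$. This proves the lemma, since the open set $G$ contains an $\varepsilon$-neighborhood of the compact set $K$. ∎

**Remark 2.1** The dyadic relation between Riemann and Peano quotients goes back to Marcinkiewicz and Zygmund (1936). Iterating (3) produces the series used by Ginchev and Guerraggio (1998) and by Ginchev, Guerraggio and Rocca (2004), and the conclusion of Lemma 2.1 is implicit in the latter paper. The simplification is that (3) need only be used once.

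Absorbing a term by taking an upper limit is a classical device for limit theorems of Mercer's type (Mercer, 1907). For sets, it is closely related to the cancellation law of Rådström (1952). Estimates such as (4), and the use of (2) along a sequence of converging directions, are standard in the Peano setting; compare Jiménez, Novo (2003) and Ginchev, Guerraggio, Rocca (2006).

## 3. Necessary conditions for weakly efficient and ideal solutions

The next two results are Theorems 3.3 and 3.4 of Ginchev, Guerraggio and Rocca (2004).

**Theorem 3.1** *If $x^0$ is a local weakly efficient solution, then for each $u\in\mathbf R^m$:*

*(i) $f'(x^0)u\notin-\operatorname{int}C$;*

*(ii) if $f'(x^0)u\in-(C\setminus\operatorname{int}C)$, then some point of $f''_R(x^0,u)$ lies outside $-\operatorname{int}C$.*

*Proof.* For small $t>0$, the vector $(f(x^0+tu)-f(x^0))/t$ lies in the closed set $\mathbf R^n\setminus(-\operatorname{int}C)$. Letting $t\to0^+$ gives (i).

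Suppose that $f'(x^0)u\in-C$ and $f''_R(x^0,u)\subseteq-\operatorname{int}C$. Lemma 2.1, applied to the open convex set $G=-\operatorname{int}C$, gives $P(t,u)\in-\operatorname{int}C$ for small $t>0$. Then, by (2),

$$f(x^0+tu)-f(x^0)\in-C-\operatorname{int}C\subseteq-\operatorname{int}C,$$

contrary to weak efficiency. This proves (ii). ∎

**Theorem 3.2** *If $x^0$ is a local ideal solution, then:*

*(i) $f'(x^0)=0$;*

*(ii) $\operatorname{conv}f''_R(x^0,u)$ meets $C$ for each $u\in\mathbf R^m$.*

*Proof.* For each $u$, the vector $(f(x^0+tu)-f(x^0))/t$ lies in $C$ for small $t>0$, so $f'(x^0)u\in C$. The same holds for $-u$, and $C$ is pointed, which gives (i).

Now (2) shows that $P(t,u)\in C$ for small $t>0$. By Lemma 2.1, the open set $G=\mathbf R^n\setminus C$ cannot contain $\operatorname{conv}f''_R(x^0,u)$. ∎

## 4. Sufficient conditions for efficient and ideal solutions

The next two results contain Theorems 4.1 and 4.2 of Ginchev, Guerraggio and Rocca (2004).

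**Theorem 4.1** *Suppose that each $u\in S^1$ satisfies one of the following:*

*(i) $f'(x^0)u\notin-C$;*

*(ii) $f'(x^0)u\in-(C\setminus\operatorname{int}C)$ and $f''_R(x^0,u)\subseteq\operatorname{int}C$.*

*Then $f(x)-f(x^0)\notin-C$ for all $x\ne x^0$ near $x^0$. In particular, $x^0$ is a local efficient solution.*

*Proof.* Otherwise, by compactness of $S^1$, there are $t_k\to0^+$ and unit vectors $u_k\to u$ with

$$f(x^0+t_ku_k)-f(x^0)\in-C.$$

Dividing by $t_k$ and passing to the limit gives $f'(x^0)u\in-C$, so $u$ satisfies (ii). Lemma 2.1, with $G=\operatorname{int}C$, gives $P(t_k,u_k)\in\operatorname{int}C$ for large $k$. For such $k$, by (2),

$$t_kf'(x^0)u_k=\big[f(x^0+t_ku_k)-f(x^0)\big]-\frac{t_k^2}{2}P(t_k,u_k)\in-C-\operatorname{int}C\subseteq-\operatorname{int}C.$$

Thus the unit vector $u_k$ satisfies neither (i) nor (ii), a contradiction. ∎

**Remark 4.1** The hypothesis is used both at $u$ and at $u_k$. The original proof places $f'(x^0)u_k$ in $-(C\setminus\operatorname{int}C)$, although this inclusion has been established only for the limit direction $u$. The argument above avoids that step.

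**Theorem 4.2** *Suppose that $f'(x^0)=0$ and that $f''_R(x^0,u)\subseteq\operatorname{int}C$ for each $u\in S^1$. Then $f(x)-f(x^0)\in\operatorname{int}C$ for all $x\neq x^0$ near $x^0$. In particular, $x^0$ is a local ideal solution.*

*Proof.* Otherwise there are $t_k\to0^+$ and unit vectors $u_k\to u$ with $f(x^0+t_ku_k)-f(x^0)\notin\operatorname{int}C$. By (2), this means that $P(t_k,u_k)\notin\operatorname{int}C$ for every $k$, contrary to Lemma 2.1 with $G=\operatorname{int}C$. ∎

For $n=1$ and $C=\mathbf R_+$, the set $\operatorname{conv}f''_R(x^0,u)$ is the interval between the lower and upper limits of $\Delta(t,u)$. Theorems 3.2 and 4.2 then give the scalar conditions of Ginchev and Guerraggio (1998).

**Corollary 4.1** *Let $n=1$. If $x^0$ is a local minimizer, then $f'(x^0)=0$ and $\limsup_{t\to0^+}\Delta(t,u)\ge0$ for all $u$. If $f'(x^0)=0$ and $\liminf_{t\to0^+}\Delta(t,u)>0$ for all $u\in S^1$, then $x^0$ is a strict local minimizer.*

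## 5. Final remarks

The proofs use the $C^{1,1}$ property only through (1). All the results therefore hold for functions that are differentiable near $x^0$ and satisfy this one-point estimate. For conditions of Peano type, pointwise hypotheses of this kind were studied by Jiménez and Novo (2003) and by Bednařík and Pastor (2009).

Ginchev, Guerraggio and Rocca (2004) also show that $f''_R(x^0,u)$ is contained in the corresponding second-order Clarke set. That inclusion serves to compare their conditions with earlier ones, and is neither used nor reproved here.

Finally, the convex hull cannot be removed from Lemma 2.1 or from Theorem 3.2.

**Example 5.1** Let $C=\mathbf R^3_+$ and $x^0=0$. Define $f:\mathbf R\to\mathbf R^3$ by $f(0)=0$ and, for $x\ne0$ and $j=1,2,3$,

$$f_j(x)=\frac{x^2}{2}\big(1+\cos\theta_j(x)\big),\qquad \theta_j(x)=\pi\log_2|x|+\frac{2\pi j}{3}.$$

The derivative $f'$ is continuous on $\mathbf R$ and $f''$ is bounded on $\mathbf R\setminus\{0\}$, so $f$ is of class $C^{1,1}$. All values of $f$ lie in $C$, so $0$ is an ideal solution, and $P(t,1)\in C$ for all $t>0$. Since $\theta_j(2t)=\theta_j(t)+\pi$, identity (3) gives

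$$\Delta_j(t,1)=1-3\cos\theta_j(t).$$

For every $t>0$, one of the three angles lies within $\pi/3$ of a multiple of $2\pi$, so $\min_j\Delta_j(t,1)\le-1/2$. Hence $f''_R(0,1)$ does not meet $C$. The open set $\mathbf R^3\setminus C$ thus contains $f''_R(0,1)$ but none of the quotients $P(t,1)$.
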